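# Variable metric method with nearly optimal subproblem complexity for convex composite minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many scaled proximal subproblems are needed to minimize $f+h$ to accuracy $\varepsilon$, where $f$ is a known smooth convex function and the convex function $h$ is accessed through these subproblems. Suppose that a matrix with eigenvalues $L_1\ge L_2\ge\cdots$ bounds the curvature of $f$, and that some minimizer has norm at most $R$. For deterministic methods, we prove that the answer is $\min_{r\ge1}\{\sqrt r+\sqrt{L_{r+1}R^2/\varepsilon}\}$, up to logarithmic factors independent of the dimension. Thus $k$ subproblems remove the effect of about $k^2$ eigenvalues. Methods whose metrics stay within a bounded factor of multiples of one matrix remove only $O(k)$ in the worst case. Only subproblems are counted: the metrics of the proposed method are not diagonal, and they are defined by integrals of dimension $r$.

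**Keywords:** variable metric; composite optimization; oracle complexity; self-concordance; total variation

**Mathematics Subject Classification:** 65K10, 90C25, 90C60

## 1. Introduction

This paper is concerned with the convex composite problem
$$\min_{x\in\mathbb R^n}\ \phi(x)=f(x)+h(x),\tag{1.1}$$
where $f$ is convex with an $L$-Lipschitz gradient and $h$ is proper, closed and convex. We assume that some minimizer $x^*$ satisfies $\|x^*\|\le R$. A variable metric method repeatedly solves the subproblem
$$\operatorname{prox}_h^D(y)=\arg\min_x\ h(x)+\tfrac12\|x-y\|_D^2,\qquad D\succ0.\tag{1.2}$$
For regularizers such as total variation, (1.2) requires an inner iteration. We therefore measure cost by the number of subproblems, which we refer to as *calls*.

Two special choices of $D$ have classical guarantees. With $D=LI$, the method of Beck and Teboulle [1] needs $O(\sqrt{LR^2/\varepsilon})$ calls. With the Hessian of a self-concordant barrier of parameter $\vartheta$, the path-following method of Tran-Dinh et al. [2] needs about $\sqrt\vartheta$ calls, up to a logarithm. Every convex body in $\mathbb R^n$ has a barrier with $\vartheta=O(n)$ [3]. The first bound makes no use of the metric, while the second deteriorates as an image is refined.

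Variable metric forward-backward methods were developed by Combettes and Vũ [4], Chouzenoux et al. [5] and Bonettini et al. [6], among others. Guo et al. [7] combined uniformly bounded scaling matrices with Barzilai-Borwein steps and a nonmonotone line search, using one call per iteration. They observed gains in imaging experiments and proposed the design of new scaling matrices as future work. This raises the question of how much the best matrices can gain, independently of the number of pixels.

In deblurring, the curvature of $f$ is large only on a subspace of low dimension. For linear systems, conjugate gradients removes $r$ large eigenvalues at the price of $r$ steps [8]. Liu et al. [9] and Doikov et al. [10] exploited spectral decay for nonquadratic functions under assumptions on the variation of the Hessian. Gladin et al. [11] treated a small block of variables by cutting planes and a smooth block by an accelerated method. Such nesting multiplies the two costs.

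We use the following model. A *method* is deterministic, knows $f$, $R$ and $\varepsilon$, and performs any computation with $f$ free of charge. It learns about $h$ through calls (1.2). It may also evaluate $h$ freely on the affine hull of earlier answers, so line searches between such points cost nothing. A method is *$\chi$-bounded* if its matrices satisfy
$$\alpha_k\bar D\preceq D_k\preceq\chi\alpha_k\bar D$$
for some numbers $\alpha_k>0$ and one matrix $\bar D\succ0$ that does not depend on $h$. The method of [7], started from an answer, is of this kind.

Our main result, Theorem 3.1, shows that the costs of path-following and of acceleration can be *added*. If $f$ is $L_V$-smooth along a subspace $V$ of codimension $r$, then
$$\sqrt r+\sqrt{L_VR^2/\varepsilon}\tag{1.3}$$
calls suffice, up to logarithmic factors. No continuity of the Hessian is assumed. Lower bounds show that (1.3), optimized over $r$, is sharp up to these factors for every spectrum. For eigenvalues $i^{-p}$ and large $n$, the optimal error after $k$ calls is $k^{-2-2p}$ up to logarithms. For fixed $\chi$, no $\chi$-bounded method beats the order $k^{-2-p}$.

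The method uses two known devices: Spingarn's form of Douglas-Rachford splitting [12], and the self-concordance of log-Laplace transforms due to Bubeck and Eldan [13]. The new point is that the energy dissipated by the splitting controls the error of a linear extrapolation in the local norm of the smoothed function. As a result, each splitting step needs only a few Newton steps on average.

Section 2 describes the method and Section 3 analyzes it. Section 4 contains the lower bounds and an application to total variation deblurring. Section 5 concludes.

We write $\|x\|_D^2=x^TDx$ and $\phi^*=\phi(x^*)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For every quadratic form $Q$ and $\bar z=\alpha z^++(1-\alpha)z^-$,
$$\alpha Q(z^+-z)+(1-\alpha)Q(z^--z)=Q(\bar z-z)+\alpha(1-\alpha)Q(z^+-z^-).\tag{1.4}$$

## 2. Proposed method

We normalize the problem, smooth it in the low-dimensional variable, and then define a corrector and a predictor.

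Let $\mathbb R^n=U\oplus V$ be an orthogonal decomposition with $\dim U=r\ge1$, and write $x=(u,v)$. Assume that every function $f(u,\cdot)$ is $L_V$-smooth and that $\|v^*\|\le R_V$, where $L_V\le L$ and $0<R_V\le R$ are known. Put
$$T=\max\Big\{1,\sqrt{2L_VR_V^2/\varepsilon}\Big\},\qquad \kappa=4+2LR^2/\varepsilon,\qquad\Gamma=3\kappa^2 .$$

Multiply $\phi$ by $2/\varepsilon$, substitute $(Ru,R_Vv/\sqrt T)$ for $(u,v)$, and move the term $\langle\nabla f(0),x\rangle$ from $f$ to $h$. Each call for the new $h$ is one call for the old one. The target accuracy is now $2$, and
$$\|u^*\|\le1,\qquad\|v^*\|^2\le T\le\kappa,\qquad\nabla f(0)=0.$$
Moreover, $f$ is $(\kappa-1)$-smooth, and it is $T$-smooth along $V$.

Let $\tilde f(x)=\inf_y\{f(x-y)+\Gamma\|y\|\}$. This function is convex and $\Gamma$-Lipschitz. As an infimum of shifted copies of $f$, it inherits both smoothness constants. It agrees with $f$ wherever $\|\nabla f\|\le\Gamma$, and in particular for $\|x\|\le3\kappa$. Hence $x^*$ also minimizes $\tilde f+h$. Define
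$$f_0=\tilde f+\tfrac12\|u\|^2,\qquad h_0=h+\tfrac12\|u\|^2+\tfrac1{2T}\|v\|^2,\qquad\phi_0=f_0+h_0 .$$
It suffices to find $x$ with
$$\phi_0(x)\le\min\phi_0+\tfrac12 .\tag{2.1}$$
Indeed, (2.1) gives $\phi_0(x)\le\phi^*+2$. Then $\|x\|^2\le4T$, so $\tilde f(x)=f(x)$ and $\phi(x)\le\phi^*+2$.

**Smoothing.** For $a\in V$, let
$$F(u,a)=\min_v\{f_0(u,v)+\tfrac12\|v-a\|^2\}.$$
The minimizer is $v=a-\nabla_aF(u,a)$, and $\nabla F(u,a)=\nabla f_0(u,v)$. The function $F$ is $\kappa$-smooth, and $F-\frac12\|u\|^2$ is convex and $\Gamma$-Lipschitz.

For $\mu>0$ and $\theta\in U$, define
$$\Lambda_{a,\mu}(\theta)=\mu\log\int_U\exp\frac{\langle\theta,\xi\rangle-F(\xi,a)}{\mu}\,d\xi,\qquad G_{a,\mu}=\Lambda_{a,\mu}^*,$$
where the star denotes the convex conjugate. Let $\pi_{\theta,a,\mu}$ be the probability measure whose density is proportional to the integrand. Its mean is $\nabla\Lambda(\theta)$ and its covariance is $\mu\nabla^2\Lambda(\theta)$.

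If a potential is $\beta_1$-strongly convex and $\beta_2$-smooth, the covariance of its Gibbs measure lies between $I/\beta_2$ and $I/\beta_1$. These are the Cramér-Rao and Brascamp-Lieb [14] inequalities. Thus $G=G_{a,\mu}$ is infinitely differentiable on $U$, and
$$I\preceq\nabla^2G\preceq\kappa I.\tag{2.2}$$

Given $(u,a,\mu)$, put
$$\theta=\nabla G_{a,\mu}(u),\qquad s=\mathbb E\,\nabla_aF(\xi,a),\qquad\xi\sim\pi_{\theta,a,\mu}.\tag{2.3}$$
Then $\mathbb E\xi=u$, and integration by parts gives $\theta=\mathbb E\nabla_uF(\xi,a)$. Consequently,
$$(\theta,s)=\mathbb E\nabla F(\xi,a),\qquad\|(\theta-u,s)\|\le\Gamma,\qquad\mathbb E\|\xi-u\|^2\le r\mu.\tag{2.4}$$

**Records.** A *control* is a triple $c=(a,b,\nu)\in V\times V\times(0,\infty)$. It determines $\mu$ through $\nu=2\sqrt{r\mu}$, and we write $w=(a,b)$. Its inner problem is
$$\min_{u,v}\ G_{a,\mu}(u)+h_0(u,v)+\tfrac12\|v-b\|^2.\tag{2.5}$$
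A *record* with control $c$ is a tuple $z=(c,u,v,\theta,s,\zeta)$ that satisfies (2.3) and
$$(\zeta-\theta,\ b-v)\in\partial h_0(u,v).\tag{2.6}$$
It is *accurate* if $\|\zeta\|^2\le\eta\mu$, where $\eta=10^{-6}$. The solution of (2.5) gives the *exact* record, which has $\zeta=0$. The *output* of a record is
$$\hat w=(\hat a,\hat b)=(2v-b,\ a-2s).$$

**Corrector.** Given a control and a starting point $u_0$, the corrector performs $\ell=\lceil\log_2\log_2(10^3\sqrt\kappa)\rceil$ proximal Newton steps
$$(u_{j+1},v_{j+1})=\arg\min_{u,v}\ \langle\nabla G(u_j),u\rangle+\tfrac12\|u-u_j\|^2_{\nabla^2G(u_j)}+h_0(u,v)+\tfrac12\|v-b\|^2.\tag{2.7}$$
Each step is one call, with a matrix that is full on $U$ and scalar on $V$. It yields a record with the computable residual
$$\zeta_{j+1}=\nabla G(u_{j+1})-\nabla G(u_j)-\nabla^2G(u_j)(u_{j+1}-u_j).$$
The corrector returns the last of these records.

**Predictor.** Let two records $z^-,z^0$, a new control $c^+$ and a weight $\alpha\in[\frac12,1]$ be given. Denote by $G^0$ and $G^+$ the functions belonging to $z^0$ and $c^+$, and put $M=\nabla^2G^0(u^0)$. The predicted point $u'$ is the unique solution of
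$$\nabla G^+(u')+Mu'=\frac{(\theta^0+Mu^0)-(1-\alpha)(\theta^-+Mu^-)}{\alpha}.\tag{2.8}$$
This requires no call.

---

**Algorithm 1** Variable metric predictor-corrector method for (1.1).

**Step 0:** Set $\delta=1/(6T+2\sqrt r)$, $N=\lceil\delta^{-1}\ln(10^7r\kappa^{10})\rceil$, $\mu_0=10^5\kappa^5$, $w_0=0$ and $t=0$. Run the corrector at the control $c_0$ from $u=0$, and let $z_{-1}=z_0$ be the result.

**Step 1:** If $t=N$, return the point $(u,v)$ of $z_N$.

**Step 2:** Define $c_{t+1}$ by $w_{t+1}=\frac12(w_t+\hat w_t)$ and $\mu_{t+1}=(1-\delta)\mu_t$. Set $m=1$.

**Step 3:** Set $z^-=z_{t-1}$ and $z^0=z_t$. For $j=0,\dots,m-1$:

- compute $u'$ from (2.8) with $c^+=c_t+\frac{j+1}m(c_{t+1}-c_t)$ and $\alpha=\frac{m+j}{m+j+1}$;
- run the corrector at $c^+$ from $u'$, and replace $z^0$ by the result;
- if $z^0$ is not accurate, double $m$ and restart Step 3.

**Step 4:** Set $z_{t+1}=z^0$, increase $t$ by one, and return to Step 1.

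---

Without the variable $u$, Step 2 is the splitting method of [12]. Without the variable $v$, Algorithm 1 is a path-following method in the spirit of [2].

## 3. Convergence analysis

We first derive an energy inequality for pairs of records. We then show that small energy makes the predictor precise, and that the total energy is small.

On the linear space of tuples $z$, let $\operatorname{in}(z)=(a,b,\nu,\zeta)$, and define the quadratic forms
$$Q_f(z)=4\langle u,\theta\rangle+\|a\|^2+\nu^2-\|\hat b\|^2,\qquad Q_h(z)=-4\langle u,\theta\rangle+\|b\|^2+\|\zeta\|^2-\|\hat a\|^2.$$
Their sum is
$$Q(z)=\|\operatorname{in}(z)\|^2-\|\hat w\|^2.$$

**Lemma 3.1.** *Let $\Delta z=z-z'$. If $z$ and $z'$ satisfy (2.3), then*
$$Q_f(\Delta z)\ge T^{-1}\|\Delta a-\Delta\hat b\|^2.$$
*If they satisfy (2.6), then*
$$Q_h(\Delta z)\ge T^{-1}\|\Delta b+\Delta\hat a\|^2.$$

*Proof.* The function $f_0-\langle\nabla f_0(x'),\cdot\rangle$ is minimal at $x'$. Take a gradient step of length $1/T$ along $V$ from $x$, compare with this minimum, and add the inequality obtained by exchanging $x$ and $x'$. This gives $\langle\Delta\nabla f_0,\Delta x\rangle\ge T^{-1}\|\Delta\nabla_vf_0\|^2$. In terms of $F$, for any two points $(\xi,a)$ and $(\xi',a')$,
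$$\langle\Delta\nabla_uF,\Delta\xi\rangle+\langle\Delta\nabla_aF,\Delta a\rangle\ge(1+T^{-1})\|\Delta\nabla_aF\|^2.\tag{3.1}$$

We use the standard synchronous coupling of two Langevin diffusions, driven by one Brownian motion $B_t$ in $U$:
$$d\xi_t=(\theta-\nabla_uF(\xi_t,a))\,dt+\sqrt{2\mu}\,dB_t,\qquad d\xi'_t=(\theta'-\nabla_uF(\xi_t',a'))\,dt+\sqrt{2\mu'}\,dB_t.$$
The drifts are Lipschitz. Start the processes from their stationary laws $\pi_{\theta,a,\mu}$ and $\pi_{\theta',a',\mu'}$. Itô's formula, (3.1) and Jensen's inequality give
$$\begin{aligned}\frac d{dt}\,\tfrac12\mathbb E\|\Delta\xi_t\|^2&=\langle\Delta\theta,\Delta u\rangle-\mathbb E\langle\Delta\nabla_uF,\Delta\xi_t\rangle+r\big(\sqrt\mu-\sqrt{\mu'}\big)^2\\&\le\langle\Delta\theta,\Delta u\rangle+\langle\Delta s,\Delta a\rangle-(1+T^{-1})\|\Delta s\|^2+\tfrac14(\Delta\nu)^2\\&=\tfrac14\big(Q_f(\Delta z)-T^{-1}\|\Delta a-\Delta\hat b\|^2\big).\end{aligned}$$
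The last expression does not depend on $t$. It must be nonnegative, since $\mathbb E\|\Delta\xi_t\|^2\ge0$ for all $t$.

For the second claim, (2.6) and the definition of $h_0$ give
$$\langle\Delta\zeta-\Delta\theta,\Delta u\rangle+\langle\Delta b-\Delta v,\Delta v\rangle\ge\|\Delta u\|^2+T^{-1}\|\Delta v\|^2.$$
Multiply by $4$ and use $4\langle\Delta\zeta,\Delta u\rangle-4\|\Delta u\|^2\le\|\Delta\zeta\|^2$. □

Next, we recall self-concordance. A centered log-concave real random variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ [13]. Hence $\vartheta\mapsto\Lambda(\mu\vartheta)/\mu$ is standard self-concordant, and so is its conjugate $G/\mu$ [3, Section 2.4]. Put
$$|\xi|_u=\mu^{-1/2}\|\xi\|_{\nabla^2G(u)},\qquad|\omega|^*_u=\mu^{-1/2}\|\omega\|_{\nabla^2G(u)^{-1}}.$$
With $\rho=|\xi|_u$, the standard estimates [15, Section 4.1] are
$$\langle\nabla G(u+\xi)-\nabla G(u),\xi\rangle\ge\frac{\mu\rho^2}{1+\rho}\tag{3.2}$$
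and, if $\rho<1$,
$$|\nabla G(u+\xi)-\nabla G(u)-\nabla^2G(u)\xi|_u^*\le\frac{\rho^2}{1-\rho},\qquad|\omega|^*_{u+\xi}\le\frac{|\omega|^*_u}{1-\rho}.\tag{3.3}$$

**Lemma 3.2.** *Let $z^+$ be an accurate record with control $c$, and suppose that*
$$\langle u_0-u^+,\nabla G(u_0)-\theta^+\rangle\le10^{-3}\mu.$$
*Then the corrector at $c$, started from $u_0$, returns an accurate record.*

*Proof.* By (3.2), $\rho=|u^+-u_0|_{u_0}\le0.04$. The pair $(u^+,v^+)$ minimizes the objective in (2.7) for $j=0$ after subtraction of $\langle\omega,u\rangle$, where
$$\omega=\zeta^+-\nabla G(u^+)+\nabla G(u_0)+\nabla^2G(u_0)(u^+-u_0).$$
Strong convexity, (2.2) and (3.3) give
$$|u_1-u^+|_{u_0}\le|\omega|^*_{u_0}\le10^{-3}+\frac{\rho^2}{1-\rho}.$$
Thus $\rho_j=|u_{j+1}-u_j|_{u_j}$ satisfies $\rho_0\le\frac14$.

For $j\ge1$, the same comparison with the record from the preceding step gives $\rho_j\le|\zeta_j|^*_{u_j}$. By (3.3), $|\zeta_{j+1}|^*_{u_{j+1}}\le2\rho_j^2$ whenever $\rho_j\le\frac14$. By induction, $2|\zeta_j|^*_{u_j}\le2^{-2^j}$. Finally, (2.2) gives $\|\zeta_\ell\|\le\sqrt{\kappa\mu}\,2^{-2^\ell}\le10^{-3}\sqrt\mu$. □

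The following lemma is the central step. It does not require the three records to be close to one another.

**Lemma 3.3.** *Let $z^-,z^0,z^+$ be records, let $\alpha\in[\frac12,1]$, and put $\bar z=\alpha z^++(1-\alpha)z^-$. Suppose that*
$$\|\operatorname{in}(\bar z-z^0)\|^2+\alpha(1-\alpha)Q(z^+-z^-)\le28\eta\mu^0.\tag{3.4}$$
*Then the point $u'$ from (2.8) satisfies*
$$\langle u'-u^+,\nabla G^+(u')-\theta^+\rangle\le112\eta\mu^0.$$

*Proof.* Put $\gamma=\sqrt{7\eta}$. For any $u\in U$, let $z$ be a tuple that has this $u$, has the control of $z^0$, and satisfies (2.3). By (1.4) and Lemma 3.1,
$$Q_f(\bar z-z)\ge-\alpha(1-\alpha)Q_f(z^+-z^-)\ge-\alpha(1-\alpha)Q(z^+-z^-).$$
The definition of $Q_f$ and (3.4) now give
$$\langle\bar u-u,\bar\theta-\nabla G^0(u)\rangle\ge-\gamma^2\mu^0\qquad\text{for all }u\in U.\tag{3.5}$$
The same argument for $Q_h$, with $z=z^0$, gives $\langle\bar u-u^0,\bar\theta-\theta^0\rangle\le\gamma^2\mu^0$.

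Let
$$p=\frac{M^{1/2}(\bar u-u^0)}{\sqrt{\mu^0}},\qquad q=\frac{M^{-1/2}(\bar\theta-\theta^0)}{\sqrt{\mu^0}}.$$
We have shown that $|\langle p,q\rangle|\le\gamma^2$, so $\|p\|\le\|p+q\|+\sqrt2\gamma$.

Choose $\xi$ with $\|\xi\|=\gamma$ and $\langle\xi,p+q\rangle=\gamma\|p+q\|$, and take $u=u^0+\sqrt{\mu^0}M^{-1/2}\xi$ in (3.5). By (3.3), we obtain $\langle p-\xi,q-\xi-e\rangle\ge-\gamma^2$ for some $e$ with $\|e\|\le2\gamma^2$. Expanding gives
$$\gamma\|p+q\|\le3\gamma^2+2\gamma^2(\|p\|+\gamma).$$
Since $\gamma<0.01$, it follows that $\|p+q\|\le4\gamma$.

Finally, let $X=M^{1/2}(u'-u^+)$ and $Y=M^{-1/2}(\nabla G^+(u')-\theta^+)$. Equation (2.8) says that $X+Y=-\alpha^{-1}\sqrt{\mu^0}(p+q)$. Therefore
$$\langle X,Y\rangle\le\tfrac14\|X+Y\|^2\le16\gamma^2\mu^0.\qquad\square$$

We now bound the subdivision needed in Step 3.

**Lemma 3.4.** *Suppose that $z_{t-1}$ and $z_t$ are accurate. Let $z$ be any accurate record with control $c_{t+1}$, and put*
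$$J_t(z)=\|\operatorname{in}(z-2z_t+z_{t-1})\|^2+Q(z-z_{t-1}).$$
*If $m\ge J_t(z)/(\eta\mu_t)$, then Step 3 is completed with this value of $m$.*

*Proof.* Write $J=J_t(z)$, $c(\tau)=c_t+\tau(c_{t+1}-c_t)$ and $K=c_{t+1}-2c_t+c_{t-1}$. Then $c_{t-1}=c(-1)+K$ and $\|K\|^2+Q(z-z_{t-1})\le J$. All values of $\mu$ that occur lie in $[\mu_t/2,2\mu_t]$, so every accurate record involved has $\|\zeta\|^2\le2\eta\mu_t$.

Consider substep $j$, assume that the current $z^0$ is accurate, and put $\tau=(j+1)/m$. Let $z^+=z$ if $\tau=1$, and let $z^+$ be the exact record at $c(\tau)$ otherwise. We claim that
$$Q(z^+-z_{t-1})\le J+4m\eta\mu_t.\tag{3.6}$$
This is clear if $\tau=1$. Otherwise, put $\beta=(1+\tau)/2$, so that $1-\beta\ge1/(2m)$. The tuple $\beta z+(1-\beta)z_{t-1}$ has control $c(\tau)+(1-\beta)K$. From (1.4), $Q(z-z^+)\ge0$ and $Q\le\|\operatorname{in}(\cdot)\|^2$, we get
$$(1-\beta)Q(z_{t-1}-z^+)\le(1-\beta)^2\|K\|^2+2\eta\mu_t+\beta(1-\beta)Q(z-z_{t-1}).$$
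Division by $1-\beta$ proves (3.6).

The weight in Step 3 satisfies $1-\alpha\le1/m$. The tuple $\alpha z^++(1-\alpha)z_{t-1}$ has control $c(j/m)+(1-\alpha)K$. Hence the left side of (3.4) is at most
$$\frac J{m^2}+8\eta\mu_t+\frac Jm+4\eta\mu_t\le14\eta\mu_t\le28\eta\mu^0.$$
Since $112\eta\mu^0\le10^{-3}\mu^+$, Lemmas 3.3 and 3.2 show that the corrector returns an accurate record. Induction on $j$ finishes the proof. □

**Lemma 3.5.** *Algorithm 1 terminates, and all records $z_t$ are accurate. With $W_t=\frac12(\hat w_t-w_t)$,*
$$\|W_t\|^2\le4T\mu_t,\qquad\sum_{t=0}^{N-1}\frac{J_t(z_{t+1})}{\mu_t}=O(N).$$

*Proof.* Consider any record with control $c_0$, and let $x=(u,v)$. By (2.6),
$$\big(\zeta-(\theta-u)-2u,\ -(1+T^{-1})v\big)\in\partial h(x).$$
Also $-\nabla\tilde f(x^*)\in\partial h(x^*)$. Monotonicity and (2.4) give $\|x-x^*\|\le2\Gamma+2\|x^*\|+\|\zeta\|$, so $\|x\|\le3\Gamma+\|\zeta\|$.

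For the exact record, this implies
$$\langle u,\nabla G(u)-\nabla G(0)\rangle\le9\kappa\Gamma^2\le10^{-3}\mu_0.$$
Thus $z_0$ is accurate by Lemma 3.2. Moreover, $\|W_0\|=\|(v,-s)\|\le4\Gamma+\|\zeta\|\le\sqrt{\mu_0}$. Lemma 3.4, applied with the exact record, shows inductively that each Step 3 ends with an accurate record.

Put $d_t=W_{t+1}-W_t$ and $Q_t=Q(z_{t+1}-z_t)$. Step 2 gives
$$w_{t+1}-w_t=W_{t+1}-d_t,\qquad\hat w_{t+1}-\hat w_t=W_{t+1}+d_t.$$
Substitution into the definition of $Q$ yields
$$E_t:=Q_t+2\|d_t\|^2=\varphi_t+2\|W_t\|^2-2\|W_{t+1}\|^2,\tag{3.7}$$
where
$$\varphi_t=(\nu_{t+1}-\nu_t)^2+\|\zeta_{t+1}-\zeta_t\|^2\le(4r\delta^2+4\eta)\mu_t\le2\mu_t.$$

Let $P(a,b)=(-b,a)$, so that $\|(I\pm P)w\|=\sqrt2\|w\|$. Lemma 3.1 gives
$$\sqrt{TQ_t}\ge\|(I+P)W_{t+1}-(I-P)d_t\|\ge\sqrt2\,(\|W_{t+1}\|-\|d_t\|).$$
Hence $\|W_{t+1}\|^2\le TE_t$, and (3.7) implies
$$(2+T^{-1})\|W_{t+1}\|^2\le2\|W_t\|^2+2\mu_t.$$
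Since $8T+2\le(8T+4)(1-\delta)$, the bound $\|W_t\|^2\le4T\mu_t$ follows by induction.

Now divide (3.7) by $\mu_t$ and sum by parts:
$$\sum_{t=0}^{N-1}\frac{E_t}{\mu_t}\le2N+\frac{2\|W_0\|^2}{\mu_0}+2\delta\sum_{t=1}^{N-1}\frac{\|W_t\|^2}{\mu_t}\le4N+2.$$
For $t\ge1$, the parallelogram identity for $Q$ gives
$$J_t(z_{t+1})=2Q_t+2Q_{t-1}+\|2d_t-d_{t-1}\|^2\le4E_t+2E_{t-1}.$$
Also $J_0(z_1)\le2(\|W_0\|^2+\varphi_0)\le6\mu_0$. These estimates prove the bound on the sum. □

**Theorem 3.1.** *Let $f$ be convex and $L$-smooth, and $L_V$-smooth along a subspace $V$ of codimension $r\ge1$, where $L_V\le L$. Let $h$ be proper, closed and convex. Suppose that (1.1) has a minimizer of norm at most $R$ whose component in $V$ has norm at most $R_V$, where $0<R_V\le R$. Put $\kappa=4+2LR^2/\varepsilon$. Then Algorithm 1 finds $x$ with $\phi(x)-\phi^*\le\varepsilon$ using at most*
$$C\left(\sqrt r+\sqrt{\frac{L_VR_V^2}{\varepsilon}}\right)\ln(r\kappa)\,\ln\ln\kappa$$
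*calls, where $C$ is an absolute constant.*

*Proof.* Apply Lemma 3.4 with $z=z_{t+1}$. Every value of $m$ that fails at iteration $t$ is smaller than $J_t(z_{t+1})/(\eta\mu_t)$. Since $m$ is doubled, that iteration uses $O(\ell(1+J_t(z_{t+1})/\mu_t))$ calls. By Lemma 3.5, the total is $O(\ell N)$, which is the stated bound.

It remains to verify (2.1) for the last record. Write $W_N=(W',W'')$ and $\mu=\mu_N$. Then
$$v-(a-s)=W'-W'',\qquad b-v+s=-W'-W'',$$
and both vectors have norm at most $3\sqrt{T\mu}$. By (2.4),
$$\|(\theta,s)-\nabla F(u,a)\|\le\kappa\sqrt{r\mu}.$$
Here $\nabla F(u,a)=\nabla f_0(u,v')$ with $v'=a-\nabla_aF(u,a)$, so $\|v-v'\|\le4\kappa\sqrt{r\mu}$.

By (2.6), the vector
$$\nabla f_0(u,v)-(\theta,s)+(\zeta,\ b-v+s)$$
belongs to $\partial\phi_0(u,v)$. The preceding estimates bound its norm by $9\kappa^2\sqrt{r\mu}$. The function $\phi_0$ is $T^{-1}$-strongly convex, and $\mu_N\le1/(100r\kappa^5)$. Therefore
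$$\phi_0(u,v)-\min\phi_0\le\tfrac T2\cdot81\kappa^4r\mu_N\le\tfrac12.\qquad\square$$

## 4. Lower bounds and image restoration

This section shows that Theorem 3.1 is sharp up to logarithms and that bounded scaling cannot attain it. It then applies the theorem to deblurring.

Let $S\succeq0$ have eigenvalues $L_1\ge\dots\ge L_n$, and put $L_i=0$ for $i>n$. Let $\mathcal F(S)$ be the class of differentiable convex functions with
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_S^2\qquad\text{for all }x,y.$$
The lower bounds reduce to the case of a flat spectrum and use a resisting oracle in the sense of Nemirovsky and Yudin [16]. For lower bounds with Euclidean proximal oracles, see Woodworth and Srebro [17].

**Lemma 4.1.** *Let $Y\subset\mathbb R^m$ be a subspace of dimension at most $d$, let $J$ be a positive integer, and let $\mathcal I$ be a set of more than $2dJ$ indices. There are $i\in\mathcal I$ and $\omega$ supported in $\mathcal I\setminus\{i\}$ such that*
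$$e_i-\omega\perp Y,\qquad\|\omega\|_\infty\le1/J,\qquad\|\omega\|^2\le1/J.$$

*Proof.* We use the following consequence of the maximum-volume bound [18, Theorem 4.2]. Every finite family in $\mathbb R^d$ contains a group of at most $2d$ members such that every other member is a linear combination of them with a coefficient vector of norm at most one.

Apply this to the rows, indexed by $\mathcal I$, of a matrix whose columns form a basis of $Y$. Remove the group and repeat until $J$ groups have been removed. Some row $i$ remains. Average its $J$ coefficient vectors, which have disjoint supports. □

**Theorem 4.1.** *For every deterministic method making fewer than $k$ calls, there are $f\in\mathcal F(S)$ and a proper closed convex $h$ such that $\phi$ has a minimizer of norm at most $R$ and the returned point satisfies*
$$\phi(x)-\phi^*\ge\frac{L_{10^4k^2}\,R^2}{50k^2}.\tag{4.1}$$
*If the method is $\chi$-bounded, there is such an instance with*
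$$\phi(x)-\phi^*\ge\frac{L_{24k}\,R^2}{10^5\chi k^2}.\tag{4.2}$$

*Proof.* Let $m=10^4k^2$ or $m=24k$, respectively. We may assume that $m\le n$. In an eigenbasis of $S$, take
$$f(x)=\frac{L_m}2\sum_{i\le m}\min\{x_i,0\}^2.$$
The function $h$ will be the indicator of an affine subspace $A\subset\mathbb R^m\times\{0\}$. Every call then reduces to a call in $\mathbb R^m$ with a principal submatrix, and all free evaluations of $h$ return zero. We may assume that exactly $k$ calls are made and that the last has the returned point as its argument $y$. If that point lies in $A$, it equals the last answer. Otherwise its error is infinite.

*Common construction.* Start from $x_0,s_0$ with $\langle x_0,s_0\rangle\le1$. At call $t$, with data $(D,y)$, let
$$Y_t=\operatorname{span}\{x_0,\ s_0,\ D(x_{t-1}-y),\ \xi_j,\ \sigma_j,\ g_j,\ D(p_j-y):j<t\}.$$
Its dimension is at most $4k-1$. We will choose $\xi_t,\sigma_t\perp Y_t$ such that
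$$\xi_t\perp\sigma_t,\qquad\xi_t\perp D\sigma_t,\qquad\|\sigma_t\|=1,\qquad\beta_t:=\|\sigma_t\|_D^2/\|\xi_t\|_D^2\le1.$$
Put
$$p_t=x_{t-1}+\xi_t-\sigma_t,\qquad x_t=x_{t-1}+(1+\beta_t)\xi_t,\qquad s_t=s_{t-1}+2\sigma_t.$$
Answer with the $D$-projection $q_t=\sum_{j\le t}\lambda_jp_j$ of $y$ onto $\operatorname{aff}\{p_1,\dots,p_t\}$, and let $g_t=D(q_t-y)$.

Finally, let $A=\operatorname{aff}\{p_1,\dots,p_k,x_k\}$. The orthogonality conditions give
$$\langle g_t,x_t-p_t\rangle=\lambda_t\langle D(\xi_t-\sigma_t),\beta_t\xi_t+\sigma_t\rangle=0.$$
All later vectors $\xi_j,\sigma_j$ are also orthogonal to $g_t$. Thus $g_t$ is normal to $A$, and every answer is correct for $A$.

Moreover, $\langle s_k,p_t\rangle=\langle s_0,x_0\rangle-2$ for all $t$, so $\langle s_k,q_k\rangle\le-1$. Suppose that $x_k,s_k\ge0$, $\|x_k\|\le X_1$ and $\|s_k\|\le X_2$, with bounds known in advance. Then $x_k$ is a minimizer, $\phi^*=0$ and $f(q_k)\ge L_m/(2X_2^2)$. Scaling the construction by $R/X_1$ gives an error of at least
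$$\frac{L_mR^2}{2X_1^2X_2^2}.\tag{4.3}$$

*Arbitrary matrices.* Let $\rho=1/(100k)$, $J=4/\rho$ and $x_0=s_0=\rho\mathbf 1$. We maintain vectors $E^x,E^s$, initially zero, such that
$$x_t\ge\rho\mathbf 1-E^x,\qquad s_t\ge\rho\mathbf 1-E^s.$$
Each $E\in\{E^x,E^s\}$ will satisfy $E\le\rho\mathbf 1$ and $\|E\|^2\le3\rho t$.

Let $\mathcal I$ be the set of indices at which both vectors are at most $\rho/2$. Then
$$|\mathcal I|\ge m-24k/\rho=7600k^2>2(7k)J.$$
Apply Lemma 4.1 to $Y_t+\operatorname{span}\{E^x,E^s\}$, and normalize the resulting vector to a unit vector $\psi$. Apply it again after adding $\psi$ and $D\psi$ to the subspace, and normalize. Label the two unit vectors $\xi_t,\sigma_t$ so that $\beta_t\le1$.

Each of the two updates adds a vector $\tau(e_i-\omega)$ with $0<\tau\le2$. Add $\tau\omega$ to the corresponding $E$. Only coordinates in $\mathcal I$ change, each by at most $\rho/2$. Since $\langle\omega,E\rangle=E_i\le\rho/2$, the quantity $\|E\|^2$ increases by at most $2\rho+4/J=3\rho$.

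The invariants are therefore preserved, and $x_k,s_k\ge0$. By orthogonality we may take $X_1^2=X_2^2=5k$. Now (4.3) gives (4.1).

*Bounded matrices.* Split the coordinates into sets $\mathcal I_1,\mathcal I_2$ of size $12k$. Label them so that the $6k$-th largest eigenvalue $\lambda$ of the first principal block of $\bar D$ is at least that of the second. There are subspaces $Z_i\subset\mathbb R^{\mathcal I_i}$ of dimension $6k$ such that $\|\xi\|_{\bar D}^2\ge\lambda\|\xi\|^2$ on $Z_1$ and $\|\sigma\|_{\bar D}^2\le\lambda\|\sigma\|^2$ on $Z_2$.

Let $x_0=4\sqrt\chi\,\mathbf 1_{\mathcal I_1}$ and $s_0=4\cdot\mathbf 1_{\mathcal I_2}$. Choose a unit vector $\sigma_t\in Z_2$, and then $\xi_t\in Z_1$ of norm $\sqrt\chi$. Besides the orthogonality conditions, require that $\sigma_t$ vanish where $s_{t-1}<2$, and that $\xi_t$ vanish where $x_{t-1}<2\sqrt\chi$.

Since $\|s_{t-1}-s_0\|^2\le4k$ and $\|x_{t-1}-x_0\|^2\le4\chi k$, each vector is subject to at most $5k$ linear conditions. The choice is therefore possible. We have $\beta_t\le1$ by $\chi$-boundedness, and $x_t,s_t\ge0$. With $X_1^2=196\chi k$ and $X_2^2=196k$, (4.3) gives (4.2). □

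Let $N(\varepsilon)$ be the least number of calls with which a deterministic method guarantees error at most $\varepsilon$, for all $f\in\mathcal F(S)$ and all $h$ such that $\phi$ has a minimizer of norm at most $R$. Define $N_\chi(\varepsilon)$ in the same way for $\chi$-bounded methods.

**Corollary 4.1.** *Put $\kappa=4+2L_1R^2/\varepsilon$ and*
$$\mathcal K=\min_{r\ge1}\Big\{\sqrt r+\sqrt{L_{r+1}R^2/\varepsilon}\Big\}.$$
*There are absolute constants $c,C>0$ such that*
$$c\,\mathcal K\le N(\varepsilon)+1\le C\,\mathcal K\ln\kappa\,\ln\ln\kappa,\qquad N_\chi(\varepsilon)+1\ge c\min_{r\ge1}\Big\{r+\sqrt{L_{r+1}R^2/(\chi\varepsilon)}\Big\}.$$

*Proof.* The minimizing $r$ in $\mathcal K$ satisfies $r\le\min\{n,4\kappa\}$. Apply Theorem 3.1 with $U$ spanned by the first $r$ eigenvectors of $S$, $L_V=L_{r+1}$ and $R_V=R$. For the lower bounds, let $k-1$ be the number of calls, use Theorem 4.1, and take $r=10^4k^2-1$ or $r=24k-1$. □

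For example, fix $p>0$ and $\chi$, and let $L_i=i^{-p}$, $R=1$ and $n\ge1/\varepsilon$. As $\varepsilon\to0$, the number $N(\varepsilon)$ has order $\varepsilon^{-1/(2+2p)}$ up to logarithms, whereas $N_\chi(\varepsilon)=\Omega(\varepsilon^{-1/(2+p)})$. The gap is polynomial, whatever fixed preconditioner, steplengths and momentum the bounded method uses.

We finish with total variation deblurring. Consider images with $m\times m$ pixels, where $m$ is a power of two. Write $i\sim j$ for adjacent pixels, and normalize by
$$\|x\|^2=m^{-2}\sum_ix_i^2,\qquad TV(x)=m^{-1}\sum_{i\sim j}|x_i-x_j|.$$
Assume that the blur matrix satisfies
$$\|H\|\le1,\qquad\sum_{i\sim j}\big((H^Ty)_i-(H^Ty)_j\big)^2\le K^2\|y\|^2\quad\text{for all }y.\tag{4.4}$$
By Young's inequality, this holds for periodic convolution with a nonnegative kernel of unit integral, with $K$ equal to the periodic total variation of the kernel.

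**Corollary 4.2.** *Let $f(x)=\Phi(Hx)$, where $\Phi$ is convex and $L$-smooth and $H$ satisfies (4.4). Suppose that (1.1) has a minimizer with $0\le x^*\le1$ and $TV(x^*)\le\Theta$, where $\Theta>0$ is known. Then accuracy $\varepsilon$ is reached with*
$$O\big(1+(LK^2\Theta/\varepsilon)^{1/5}\big)$$
*calls, up to logarithmic factors that do not depend on $m$.*

*Proof.* For a power of two $q\le m$, divide the image into $q^2$ equal squares. Let $U$ consist of the images that are constant on each square, so that $r=q^2$, and let $P_V$ be the orthogonal projection onto $V=U^\perp$. The discrete Poincaré inequalities on the squares give
$$m^{-2}\sum_i|(P_Vx)_i|\le\frac{TV(x)}q,\qquad\|P_Vx\|^2\le\frac1{q^2}\sum_{i\sim j}(x_i-x_j)^2.$$
Since $|(P_Vx^*)_i|\le1$, the first inequality permits $R_V^2=\min\{1,\Theta/q\}$. The second gives $\|HP_V\|\le K/q$, which permits $L_V=L\min\{1,K^2/q^2\}$.

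Apply Theorem 3.1 with $R=1$ and the least power of two $q\ge\max\{1,(LK^2\Theta/\varepsilon)^{1/5}\}$. If this exceeds $m$, take $q=m$, $V=\{0\}$ and $L_V=0$. □

Under these assumptions on the blur and the solution, the corollary applies to the Poisson model in [7] with data $b$ and background $g>0$. There $H$ is nonnegative and $h$ enforces $x\ge0$. The loss can therefore be continued quadratically to negative arguments, which gives $L=\max_ib_i/g^2$.

## 5. Conclusions

For a known convex smooth term with a prescribed curvature bound, we have determined up to logarithmic factors how many scaled proximal subproblems a deterministic method needs. A freely varying metric handles $r$ directions of large curvature at an additive cost of about $\sqrt r$. Uniformly bounded scaling needs order $r$ calls to do so in the worst case.

These results concern the number of exactly solved subproblems. Algorithm 1 uses integrals over $U$ and matrices that are full on $U$, and no claim is made about its running time. The analysis does not cover nonconvex data terms such as the Cauchy model, and the lower bounds do not cover randomized methods. It would be useful to know for which imaging models the same rates can be reached with matrices that are cheap to form.
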